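# On the Exact Parameterized Complexity of (Mergeable) Euclidean Sum of Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euclidean $k$-MSR asks for a partition of $n$ points in $\mathbb R^D$ into at most $k$ clusters whose smallest enclosing balls have minimum total radius. It has efficient parameterized approximation schemes in every dimension, even under mergeable constraints. We determine the complexity of solving it exactly.

The problem is W[P]-complete when parameterized by $k$, and it remains W[1]-hard when parameterized by $k+D$. Both hardness results hold without constraints.

On the algorithmic side, we prove that at most $k^{O(k)}n^{k-1}$ clusterings have the property that every merge increases their cost. The bound does not depend on the dimension, and the exponent $k-1$ is attained on a line. Listing these clusterings solves the problem under every mergeable constraint. No assignment subroutine is needed, and the number of feasibility tests is optimal up to a factor $k^{O(k)}$.

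## 1 Introduction

The sum of radii problem, $k$-MSR, asks for $k$ balls of minimum total radius that cover a given point set. In a finite metric, the centers are input points, so trying all choices of balls takes $n^{O(k)}$ time. Gadekar [12] recently proved that this version is W[2]-hard. He also showed that it has no efficient parameterized approximation scheme (EPAS) unless $\mathrm{W}[2]=\mathrm{FPT}$.

In Euclidean space, with centers placed freely, there is an EPAS in every dimension [3, 7]. The gap in that reduction therefore cannot be reproduced there. On the other hand, there are now exponentially many relevant balls, and the related $2$-center problem is NP-hard [19].

**Question 1.** *Where does Euclidean $k$-MSR lie in the W-hierarchy, and do mergeable constraints change the answer?*

We show that it lies in W[P], the class above all levels W[$t$], and is complete for that class.

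**Theorem 1.** *Euclidean $k$-MSR is* W[P]*-complete when parameterized by $k$. It remains in* W[P] *under every mergeable constraint that can be tested in polynomial time.*

Our reduction encodes a monotone circuit by points on a sphere, and uses many dimensions. A second reduction shows that making the dimension a parameter does not give tractability.

**Theorem 2.** *Unconstrained Euclidean $k$-MSR is* W[1]*-hard when parameterized by $k+D$.*

**Mergeable constraints.** A constraint is *mergeable* if feasibility is preserved when two clusters are united [2, 7, 12]. Examples include uniform lower bounds, $\ell$-diversity and $(\alpha,\beta)$-fairness. In general metrics, [12] gives an FPT $(8/3+\varepsilon)$-approximation from a feasibility test, and a $(2+\varepsilon)$-approximation from an assignment subroutine.

Call a clustering *irreducible* if uniting any two or more of its clusters strictly increases the cost. Under a mergeable constraint, some optimal clustering is irreducible. Our main algorithmic result says that, for fixed $k$, high-dimensional point sets have no more irreducible clusterings than points on a line, up to a constant factor.

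**Theorem 3.** *Any $n$ points in Euclidean space have at most $k^{O(k)}n^{k-1}$ irreducible clusterings with at most $k$ clusters. Under any mergeable constraint, Euclidean $k$-MSR can be solved exactly and deterministically with $k^{O(k)}n^{k-1}$ feasibility tests and $k^{O(k)}n^{k-1}|\mathcal I|^{O(1)}$ additional time, where $|\mathcal I|$ is the input length. Even for $D=1$, $\Omega\big(\binom{n-1}{k-1}\big)$ tests are necessary.*

**Corollary 4.** *Euclidean $k$-MSR with uniform lower bounds, $\ell$-diversity or $(\alpha,\beta)$-fairness can be solved exactly in time $k^{O(k)}n^{k-1}|\mathcal I|^{O(1)}$. This holds in any dimension and for any number of possibly overlapping groups.*

| Setting | Closest earlier result | Our result |
|---|---|---|
| Parameter $k$ | W[2]-hard in general metrics [12] | W[P]-complete |
| Parameter $k+D$ | polynomial for fixed $k$ [10] | W[1]-hard |
| Candidates for fixed $k$ | $O((n\min\{n,D\})^{k-1})$, from the cuts of [10] | $O(n^{k-1})$, tight |
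| Mergeable constraints | EPAS [7] | exact |

### 1.1 Further Related Work

**Exact algorithms.** Gibson et al. [13] solve the problem with centers at input points in polynomial time in fixed dimension, provided that costs can be compared.

The closest work to ours is by da Fonseca and Gerard [10]. They split an optimal clustering recursively by hyperplanes whose normals come from the support points of the smallest enclosing ball. Such cuts already give a polynomial bound for fixed $k$, and they would suffice for the membership part of Theorem 1. However, the support can have $\min\{n,D+1\}$ points, which gives about $n^{2k-2}$ candidates in high dimension. We keep their recursive scheme and construct a family of only $k^{O(1)}n$ cuts. Our analysis starts from the radius-weighted centroid of Goodman and Goodman [14].

For the sum of diameters, Grandoni, Gupta and Yadav [15] give an exact $n^{k+O(1)}$-time algorithm.

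**Approximation.** In finite metrics, unconstrained $k$-MSR now has a PTAS [16, 9]. These results do not address exact solutions with free centers.

**Hardness.** Our first reduction uses the relation between enclosing balls with outliers and open hemispheres. Both of these problems are known to be NP-hard [20, 17].

**Organization.** Section 2 fixes notation. Section 3 proves Theorem 3 and membership in W[P]. Section 4 gives the two reductions.

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\operatorname{rad}(S)$ for the radius of the smallest ball containing $S$. The center of this ball is a convex combination of the points of $S$ on its boundary. For rational $S$, the center and the squared radius are rational and can be computed in polynomial time by convex quadratic programming [18].

**Definition 1 (Euclidean $k$-MSR).** The input is a set $X\subset\mathbb Q^D$ of $n$ points and an integer $k$. A *clustering* is a partition of $X$ into at most $k$ nonempty clusters $P_i$, and its *cost* is $\sum_i\operatorname{rad}(P_i)$. We seek a feasible clustering of minimum cost. The decision version asks whether this cost is at most a given rational $T$.

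We assume $k\ge2$. Costs can be compared with each other, or with $T$, in time $2^{O(k)}|\mathcal I|^{O(1)}$. Indeed, after clearing denominators, the difference is an algebraic integer of degree at most $4^k$ whose conjugates have absolute value at most $2^{|\mathcal I|^{O(1)}}$. It is therefore zero or at least $2^{-4^k|\mathcal I|^{O(1)}}$ in absolute value.

A problem is in W[P] if it can be decided in FPT time using $f(k)\log|\mathcal I|$ nondeterministic bits [11]. We use two standard hardness results, both with parameter $\kappa$:

- Deciding whether a monotone circuit accepts an input with at most $\kappa$ ones is W[P]-complete [1, 11].
- Multicolored Clique with $\kappa$ colors is W[1]-hard [8].

For a unit vector $p$, let $x^{\perp p}=x-\langle x,p\rangle p$. Since $|p-c|^2=(1-\langle c,p\rangle)^2+|c^{\perp p}|^2$, we have
$$|p-c|\ \ge\ 1-\langle c,p\rangle+\tfrac14|c^{\perp p}|^2\qquad\text{whenever }|c|\le1.\tag{1}$$

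For unit vectors $p,q$, let $\operatorname{sn}(p,q)=|p^{\perp q}|$ be the sine of their angle. Projecting $x=x^{\perp p}+\langle x,p\rangle p$ gives the first inequality below. It shows that $\operatorname{sn}$ satisfies the triangle inequality, which gives the second:
$$|x^{\perp q}|\le|x^{\perp p}|+|x|\operatorname{sn}(p,q),\qquad |x|\operatorname{sn}(p,q)\le|x^{\perp p}|+|x^{\perp q}|.\tag{2}$$

## 3 An Exact Algorithm for Mergeable Constraints

**Definitions.** A *cut* of $S$ is a nonempty proper subset of $S$. It *respects* a partition of $S$ if it is a union of clusters. The *sweep* of a function $f:S\to\mathbb R$ consists of the cuts of the form $\{x:f(x)\le t\}$. A sweep has fewer than $|S|$ members.

**Theorem 5 (Linearly many cuts).** *Given $k$ and $S\subset\mathbb Q^D$ with $|S|\ge2$, one can compute in polynomial time a family $\mathcal C(S)$ of $k^{O(1)}|S|$ cuts with the following property. Every partition of $S$ into at most $k$ clusters with cost less than $\operatorname{rad}(S)$ is respected by some cut in $\mathcal C(S)$.*

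**Overview.** Section 3.1 builds the family from single-linkage clusters and from sweeps around $k^{O(1)}$ pivots. If every cluster is noticeably smaller than the enclosing ball, a sphere around some pivot gives the required cut (Section 3.2). Otherwise, we examine the small clusters that lie between the largest cluster and the enclosing sphere (Section 3.3). Section 3.4 derives Theorem 3.

### 3.1 The Family of Cuts

Translate and scale so that the smallest ball containing $S$ is the unit ball centered at $0$. Let $A$ be the set of unit vectors in $S$. Compute a probability distribution $\lambda$ on $A$ with $\sum_a\lambda_a a=0$. Set
$$\gamma=10^{-5}k^{-5},\qquad \tau=\gamma^3/16,\qquad m=\lceil(600/\tau)^4\rceil .$$

The set $Q\subseteq A$ of *pivots* has three parts.

1. **An extreme pair.** Choose any $p_0\in A$, and choose $p_1\in A$ maximizing $s=\operatorname{sn}(p_0,p_1)$. Put both in $Q$.

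2. **Balancing pivots.** Let $H$ be the hyperplane through $0$ orthogonal to $p_0$. Let $W$ consist of $A\cap H$ and the points where segments between two points of $A$ cross $H$. Then $0\in\operatorname{conv}(A)\cap H=\operatorname{conv}(W)$, and every point of $W$ has norm at most $s$.

   As in the greedy proof of the approximate Carathéodory theorem (see [4]), choose $w_1,\dots,w_m\in W$ so that each has nonpositive inner product with the sum of its predecessors. Put the at most $2m$ points of $A$ that define them in $Q$. The average $e$ of the $w_i$ satisfies
   $$e\in\operatorname{conv}(Q),\qquad e\perp p_0,\qquad |e|\le s/\sqrt m.\tag{3}$$

3. **Heavy pivots.** We use a density net [5]. For $a\in A$, let $B_a$ be the smallest ball centered at $a$ with $\lambda$-mass at least $1/(4k^2)$. Scan these balls by increasing radius, and keep a ball if it shares no point of $A$ with a ball kept earlier. Put the at most $4k^2$ centers of the kept balls in $Q$. Every $a\in A$ is then within twice the radius of $B_a$ of a pivot.

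Let $\Gamma_\theta$ be the graph on $S$ that joins points at distance at most $\theta$. The family $\mathcal C(S)$ consists of:

- the connected components, other than $S$, of all graphs $\Gamma_\theta$ with $\theta\ge0$;
- for each $p\in Q$, the sweep of $x\mapsto|x-p|$;
- for each $p\in Q$, the sweep of $\psi_p(x)=\max\{1-\langle x,p\rangle,\ |x-p|/2\}$.

The components form a laminar family, so $|\mathcal C(S)|\le(2+2|Q|)|S|=k^{O(1)}|S|$. The scaling is only for notation. In the original coordinates, every comparison above becomes rational after squaring, so the construction takes polynomial time.

To prove Theorem 5, fix a partition of $S$ into at most $k$ clusters $P_i$. Let their smallest enclosing balls have centers $c_i$ and radii $r_i$, with $\rho=\sum_i r_i<1$. Note that $|c_i|\le1$. **Until the end of Section 3.3, assume that no cut in $\mathcal C(S)$ respects this partition.**

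Singletons are components of $\Gamma_0$, so every $r_i$ is positive. The assumption has two further consequences.

**Observation 1.** *Let $f$ be one of the swept functions, and let $\min_S f\le t<\max_S f$. Then some cluster $P$* blocks *$t$, meaning that $\min_P f\le t<\max_P f$.*

Otherwise the cut $\{f\le t\}$ would respect the partition.

**Observation 2.** *If some cluster has diameter greater than $\theta$, then every $x\in S$ is within distance $2k\theta$ of such a cluster.*

*Proof.* Clusters of diameter at most $\theta$ are cliques of $\Gamma_\theta$. If the component of $x$ met only these clusters, it would be a respecting cut. So there is a path in $\Gamma_\theta$ from $x$ to a cluster of larger diameter. A shortest such path has at most two vertices in each clique, and hence fewer than $2k$ edges. ∎

### 3.2 Partitions Without a Dominant Cluster

**Lemma 1.** *Some cluster has radius greater than $1-\gamma$.*

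*Proof.* Suppose not. Let $c$ be a random center that equals $c_i$ with probability $r_i/\rho$. Put $z=\mathbb E c$ and $V(p)=\mathbb E|c^{\perp p}|^2$.

**What each pivot implies.** Fix $p\in Q$. Order the clusters by their distance from $p$, and let $\rho_i=r_1+\dots+r_i$.

By induction, the first $i$ clusters lie within distance $2\rho_i$ of $p$. For the inductive step, the next cluster must have a point within distance $2\rho_i$ of $p$, since otherwise the ball of that radius would give a respecting cut. It follows that
$$|p-c_i|\le2\rho_{i-1}+r_i.\tag{4}$$

Multiplying by $r_i$ and summing gives $\sum_i r_i|p-c_i|\le\rho^2$. Hence $\mathbb E|p-c|<1$, and (1) yields
$$V(p)<4\langle z,p\rangle\qquad\text{for every }p\in Q.\tag{5}$$

Next, consider the clusters with $\rho_{i-1}\le\gamma/4$. Their total radius is at least $\min\{\rho,\gamma/4\}$, so their total probability is at least $\gamma/4$. By (4), their centers satisfy $|p-c_i|\le1-\gamma/2$, and hence $|c_i|\ge\gamma/2$. Therefore
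$$\mathbb E|c|^2\ge\tau.\tag{6}$$

**The centers are close to one line.** Put $\varepsilon=1/\sqrt m$ and $\eta=3\sqrt\varepsilon\le\tau/200$. By (3), some $p\in Q$ satisfies
$$b:=\langle z,p\rangle\le\langle z,e\rangle\le\varepsilon s\,|z^{\perp p_0}|.$$
By (5), $b>0$, so $s>0$. Also $|z^{\perp p}|^2\le V(p)<4b$. Now (2) gives $b\le\varepsilon s(2\sqrt b+s)$, which implies $\sqrt b\le\eta s$. Thus
$$V(p)\le4\eta^2s^2,\qquad |z^{\perp p}|\le2\eta s.$$

**They are also close to a second line.** Some $q\in\{p_0,p_1\}$ has $s/2\le\operatorname{sn}(p,q)\le2s$. For this pivot,
$$\langle z,q\rangle=b\langle p,q\rangle+\langle z^{\perp p},q^{\perp p}\rangle\le\eta^2s^2+4\eta s^2\le5\eta s^2.$$
So $V(q)\le20\eta s^2$ by (5). Combining (6) and (2), we obtain
$$\frac{\tau s^2}{4}\le\operatorname{sn}(p,q)^2\,\mathbb E|c|^2\le2V(p)+2V(q)\le48\eta s^2<\frac{\tau s^2}{4},$$
a contradiction. ∎

### 3.3 Partitions With a Dominant Cluster

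By Lemma 1, we may number the clusters so that $r_1>1-\gamma$. Call the other clusters *small*. Their total radius is less than $\gamma$.

We collect the small clusters into *groups*. We identify a group $G$ with the union of its clusters, and write $\sigma_G$ for the sum of their radii. Initially each small cluster is a group. While two groups satisfy $\operatorname{dist}(G,G')\le8k\max\{\sigma_G,\sigma_{G'}\}$, we unite them.

At the end, each group $G$ has distance greater than $8k\sigma_G$ from all other groups. It was formed by at most $k-2$ unions, so
$$\operatorname{diam}(G)\le2\sigma_G+8k(k-2)\sigma_G\le8k^2\sigma_G.$$

For $a\in A$, define the *height* $h(a)=1-\langle c_1,a\rangle-r_1$. Every $x\in P_1$ satisfies $1-\langle x,a\rangle\ge h(a)$. In particular, $h(a)\le\operatorname{dist}(a,P_1)$.

**Lemma 2.** *There are a group $G$, a pivot $p$ and a point $q\in A\cap G$ such that, with $\sigma=\sigma_G$ and $y=|p-q|$:*

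1. *all other groups have distance greater than $4\sigma$ from $p$;*
2. $0<y\le9k^2\sigma$*;*
3. $h(p)>2\sigma-6y^2$*.*

*Proof.* We have $\sum_a\lambda_ah(a)=1-r_1>\sum_G\sigma_G$, and $h\le0$ on $A\cap P_1$. So some group $G$ satisfies
$$\sum_{a\in A\cap G}\lambda_ah(a)>\sigma,\qquad\text{where }\sigma=\sigma_G.\tag{7}$$

**Choosing the pivot.** By Observation 2, every point of $G$ is within $4k\sigma$ of a cluster of diameter greater than $2\sigma$. That cluster is too large to belong to $G$ and too close to belong to another group, so it is $P_1$. Hence $h\le4k\sigma$ on $A\cap G$, and (7) gives $\lambda(G)>1/(4k)$.

Some cluster of $G$ therefore has mass at least $1/(4k^2)$. Its diameter is at most $2\sigma$, so there is a heavy pivot $p$ with $\operatorname{dist}(p,G)\le4\sigma$. This gives item 1.

Let $q$ be a point of $A\cap G$ farthest from $p$. Then $y\le4\sigma+8k^2\sigma\le9k^2\sigma$.

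**Bounding its height.** Every $a\in A\cap G$ has $\langle a,p\rangle\ge1-y^2/2$. Thus
$$0=\sum_a\lambda_a\langle a,p\rangle\ge\lambda(G)(2-y^2/2)-1.$$
By (7), some $a\in A\cap G$ has $h(a)>\sigma/\lambda(G)\ge2\sigma-y^2/2$.

Put $\beta=|c_1^{\perp p}|$. Then $h(p)-h(a)=\langle c_1,a-p\rangle\ge-\beta y-y^2/2$, so
$$h(p)>2\sigma-y^2-\beta y.\tag{8}$$

Now consider the sweep of $|x-p|$. Only clusters of $G$ can block a level below $\min\{\operatorname{dist}(p,P_1),4\sigma\}$. These clusters block levels of total length at most $2\sigma$. Observation 1 therefore gives $\operatorname{dist}(p,P_1)\le2\sigma$. By (1),
$$2\sigma\ge|p-c_1|-r_1\ge h(p)+\beta^2/4.$$
Together with (8), this gives $\beta^2/4<y^2+\beta y$. Hence $y>0$ and $\beta<5y$. Substituting into (8) proves item 3. ∎

Lemma 2 says that the clusters of $G$ need almost their entire diameters to span the gap between $p$ and $P_1$. We finish by finding one cluster that falls short.

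*Proof of Theorem 5.* Take $G,p,q,\sigma,y$ from Lemma 2. Since $\sigma<\gamma$,
$$ky\le10^{-4},\qquad ky^2\le10^{-3}\sigma.\tag{9}$$
Write $\psi=\psi_p$ and $\delta(x)=1-\langle x,p\rangle$. Both functions are $1$-Lipschitz, and $0\le\delta\le\psi$ on $S$.

We have $\psi(p)=0$. On $P_1$ we have $\psi\ge\delta\ge h(p)>2\sigma-6y^2$, and on the other groups we have $\psi>2\sigma$. By Observation 1, the clusters of $G$ block every level in $[0,2\sigma-6y^2)$. A cluster of radius $r$ blocks an interval of length at most $2r$, and the radii in $G$ sum to $\sigma$. Therefore every cluster $P$ of $G$, of radius $r$, satisfies
$$\max_P\psi-\min_P\psi\ge2r-6y^2.\tag{10}$$

Apply Observation 2 to $q$ with $\theta=12y^2<\operatorname{diam}(P_1)$. We obtain a cluster $P$ of radius $r>6y^2$ and a point $q'\in P$ with $|q-q'|\le24ky^2$. Since $\delta(q)=y^2/2$, (9) gives
$$|q-q'|\le\min\{y/4,\sigma\},\qquad \delta(q')\le25ky^2<2\sigma-6y^2.$$
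So $P$ is neither $P_1$ nor part of another group. It belongs to $G$, and $r<\gamma$.

Let $x$ minimize and $x'$ maximize $\psi$ on $P$. We distinguish three cases.

**Case 1: $\psi(x')=|x'-p|/2$.** Then
$$\psi(x')-\psi(x)\le|x'-x|/2\le r<2r-6y^2.$$

**Case 2: $\psi(x')=\delta(x')$ and $|x-p|\ge y/2$.** Here $\psi(x)\ge y/4$ and $\delta(x')\le\delta(q')+2r$. By (9),
$$\psi(x')-\psi(x)\le2r+25ky^2-y/4<2r-6y^2.$$

**Case 3: $\psi(x')=\delta(x')$ and $|x-p|<y/2$.** Now $|x-q'|\ge y/4$. Let $w$ be the midpoint of $x$ and $q'$. By the parallelogram law, its distance from the center of $P$ is at most
$$\sqrt{r^2-y^2/64}\le r-\frac{y^2}{128r}.$$
Also $\delta(w)\le\psi(x)+25ky^2$. Using $\delta(x')\le\delta(w)+|w-x'|$, we get
$$\psi(x')-\psi(x)\le2r+25ky^2-\frac{y^2}{128\gamma}<2r-6y^2.$$

Each case contradicts (10). Hence some cut in $\mathcal C(S)$ respects the partition. ∎

### 3.4 From Cuts to Optimal Clusterings

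> **Algorithm 1: Exact mergeable $k$-MSR**
>
> 1. Let $\mathcal L_1$ contain only the partition $\{X\}$.
> 2. For $j=1,\dots,k-1$, form $\mathcal L_{j+1}$ as follows. For every partition in $\mathcal L_j$, every non-singleton part $S$ of it, and every $C\in\mathcal C(S)$, include the partition obtained by replacing $S$ with $C$ and $S\setminus C$.
> 3. Return the cheapest feasible member of $\mathcal L_1\cup\dots\cup\mathcal L_k$, if there is one.

*Proof of Theorem 3.*

**Correctness.** Let $\Pi$ be an irreducible clustering. Suppose a partition in $\mathcal L_j$ is strictly coarser than $\Pi$. One of its parts $S$ is then a union of at least two clusters of $\Pi$, and their total radius is less than $\operatorname{rad}(S)$. By Theorem 5, $\mathcal L_{j+1}$ contains a partition whose parts are again unions of clusters of $\Pi$. By induction, the algorithm lists $\Pi$.

Among the optimal feasible clusterings, take one with the fewest clusters. Any merge keeps it feasible, so every merge must increase its cost. It is therefore irreducible and is listed.

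**Running time.** Write $|\mathcal C(S)|\le K|S|$ with $K=k^{O(1)}$. Each partition has at most $Kn$ successors. The lists therefore contain at most $2(Kn)^{k-1}$ partitions in total. Each requires one feasibility test and $2^{O(k)}|\mathcal I|^{O(1)}$ further time. The counting argument does not use rationality of the points.

**Lower bound.** Let $X=\{1,\dots,n\}\subset\mathbb R$. A partition into $j$ parts costs at least $(n-j)/2$, with equality for partitions into intervals. In particular, all $\binom{n-1}{k-1}$ partitions into $k$ intervals are irreducible.

Declare feasible all partitions with fewer than $k$ parts, together with one hidden partition into $k$ intervals. This constraint is mergeable, and the hidden partition is its unique optimum. Finding it is an unstructured search. It requires $\Omega\big(\binom{n-1}{k-1}\big)$ tests, even with randomization. ∎

A branch of Algorithm 1 is specified by $O(k\log(Kn))$ bits. We can guess the branch, test feasibility, and compare its cost with $T$ in FPT time. This proves the membership claims of Theorem 1.

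## 4 Hardness of Euclidean $k$-MSR

### 4.1 W[P]-Hardness

Take a monotone circuit with nodes $1,\dots,s$ in topological order, and a bound $\kappa\le s$. We may assume that every gate has two distinct predecessors and that the output $s$ is a gate.

**Construction.** Set $k=\kappa+1$. Make $k$ copies of all gates, sharing the input nodes. Each input and each copy of a gate gets its own coordinate. Create the following points.

- For each input $i$, create $-2e_i$.
- For each copy $g$ of an AND gate and each of its two predecessors $a$, create $e_a-e_g-e_w-e_{w'}$.
- For each copy $g$ of an OR gate with predecessors $a,b$, create $e_a+e_b-e_g-e_w$.
- For each copy $g$ of the output, create $2e_g$.

Here $w,w'$ are *slack* coordinates, new for every point. For each slack coordinate $w$, also create the point $2e_w$. Let $D$ be the number of coordinates, and put $M=4^{s+1}D$ and $T=2-1/(4M^2)$.

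Every point has norm $2$. Two points with four nonzero entries have the same nonzero sign in at most two coordinates. Hence any two distinct points have inner product at most $2$, and so distance at least $2$.

**Completeness.** Take a satisfying assignment with at most $\kappa$ ones. Make the points of the true inputs singleton clusters.

Define $x\in\mathbb R^D$ as follows. Every slack coordinate is $1$. Every coordinate of node $g$ is $4^{s+1}\operatorname{val}(g)-4^g$, where $\operatorname{val}(g)\in\{0,1\}$ is its truth value.

An AND gate has $\operatorname{val}(g)\le\operatorname{val}(a)$, and an OR gate has $\operatorname{val}(g)\le\operatorname{val}(a)+\operatorname{val}(b)$. Their points therefore have inner product with $x$ at least $4^g-4^a-2$ and $4^g-4^a-4^b-1$, respectively. Both bounds are at least $1$. The points of false inputs, outputs and slack coordinates also have inner product at least $1$ with $x$.

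Since $|x|\le M$, every remaining point $v$ satisfies
$$|v-x/M^2|^2\le4-1/M^2\le T^2.$$
These points form one cluster of radius at most $T$.

**Soundness.** Suppose a clustering has cost at most $T<2$. A non-singleton cluster has radius at least $1$, so there is at most one. Thus some cluster $P$ contains all but at most $\kappa$ points. Its center $c$ satisfies $|v-c|<2=|v|$, and hence $\langle v,c\rangle>0$, for all $v\in P$.

Set an input to true exactly when its point lies outside $P$. At most $\kappa$ inputs are true, and every false input $i$ has $c_i<0$.

One of the $\kappa+1$ copies has all its gate, slack and output points in $P$. In this copy, $c_g<\min\{c_a,c_b\}$ at every AND gate and $c_g<c_a+c_b$ at every OR gate. By induction, every false node has a negative coordinate. The output coordinate is positive, so the assignment satisfies the circuit. This completes the proof of Theorem 1. ∎

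The reduction has $n,D=O(\kappa s)$. So an algorithm with running time $f(k)n^{\alpha k}|\mathcal I|^{O(1)}$ for some $\alpha<1$ would solve the circuit problem in time $g(\kappa)s^{\alpha\kappa+O(1)}$.

### 4.2 Hardness When the Dimension Is a Parameter

We now prove Theorem 2. The instance has one large cluster, supported by $t$ long spokes. Each spoke encodes a choice through the depth at which its tip is cut off. To first order all choices cost the same, and the second-order term of the large radius checks that they are consistent.

**A selection problem.** Take an instance of Multicolored Clique with $\kappa\ge3$ colors, and number its vertices. For each pair of colors, list the edges between them; we may assume that no list is empty. Add dummy lists so that the number $t$ of lists is at least $10$ and $t-1$ is a square. Repeat entries so that all lists have the same length $m$.

Let $E$ be the Euclidean space with one coordinate for each pair $\{i,j\}\subseteq[t]$. For entry $a$ of list $j$, define $y_{j,a}\in E$ as follows. If lists $i$ and $j$ share a color, coordinate $\{i,j\}$ is the number of the edge's endpoint of that color. All other coordinates are zero. For $\mathbf a\in[m]^t$, put
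$$\Phi(\mathbf a)=\sum_j|y_{j,a_j}|^2-2\sum_{i<j}\langle y_{i,a_i},y_{j,a_j}\rangle.$$
This is the sum of the squared differences between endpoints that should agree. It is a nonnegative integer, and it vanishes exactly when the chosen edges form a multicolored clique.

Let $N\ge1$ be an integer upper bound on all $|y_{j,a}|$. Put $y_{j,a}=0$ for $a\notin[m]$.

**Construction.** Define rational vectors $u_j,w_j\in E$. For $i<j$, coordinate $\{i,j\}$ equals $1/\sqrt{t-1}$ in $u_i$ and $-1/\sqrt{t-1}$ in $u_j$. It equals $1$ in $w_i$ and $-(t-2)$ in $w_j$. All other entries are zero.

The $u_j$ are the unit vertices of a regular simplex centered at $0$. For $i\ne j$ we have $\langle w_i,w_j\rangle=-(t-2)$, and $|w_j|\le t^2$. Every $\xi\in\mathbb R^t$ with sum zero equals $(\langle c',u_j\rangle)_j$ for a unique $c'$ in the span of the $u_j$. This vector satisfies $|c'|^2=\frac{t-1}{t}\sum_j\xi_j^2$.

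Set $k=t+1$, and work in $E\times E\times E\times\mathbb R^{k+1}$. A *star* with center $q$ and radius $r$ consists of the points $q\pm re_i$, where $e_i$ ranges over the basis of the last factor.

If only one cluster contains two or more points of a star, that cluster misses at most $k-1$ of them, so it contains an antipodal pair. Otherwise, two clusters each have radius at least $r/\sqrt2$. In both cases the clusters that meet the star have total radius at least $r$.

Let $B=t^5$, $x_0=0$, $x_a=NB^a$ for $a\ge1$, and $R=x_{L+2}$. Put
$$\rho_{j,a}=\begin{cases}x_a/t-1+\beta_{j,a}/R&\text{if }a\in[m],\\ x_a/t&\text{otherwise.}\end{cases}$$
We write $O^*(\cdot)$ to hide fixed polynomials in $x_{m+1}$. The rationals $\beta_{j,a}=O^*(1)$ are chosen below, independently of $R$. We take $L$ to be a sufficiently large constant multiple of $m+\lceil\log N\rceil$, so that $R$ dominates all hidden factors.

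The instance consists of:

- the *hub*, a star with center $0$ and radius $R-R/(2Bt)$;
- for $j\in[t]$ and $0\le a\le L$, *level $a$ of spoke $j$*, a star with radius $\rho_{j,a+1}$ and center
$$q_{j,a}=\big((R-x_a)u_j,\ x_aw_j,\ y_{j,a},\ 0\big).$$

The cost bound is $T=R-t+1/(4t^2R)$. The instance has polynomial bit length, and $k+D$ depends only on $\kappa$.

For $\mathbf a\in[m]^t$, define
$$F(\mathbf a)=\min_c\max_j\sqrt{|q_{j,a_j}-c|^2+\rho_{j,a_j+1}^2}.$$

**Claim 3.** *The minimum is attained at a point $c$ with $|c|=O^*(1)$ whose last component is zero. The numbers $\beta_{j,a}$ can be chosen in polynomial time so that, for all $\mathbf a\in[m]^t$,*
$$F(\mathbf a)+\sum_j\rho_{j,a_j}=R-t+\frac{\Phi(\mathbf a)}{2t^2R}+O^*(R^{-2}).\tag{11}$$

*Proof.* Write $d_j=x_{a_j}$ and $Y_j=(d_jw_j,y_{j,a_j})$. Let $\tilde\rho_j$ be $\rho_{j,a_j+1}$ without its $\beta$ term. Bars and variances refer to a uniformly random $j\in[t]$.

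Projecting $c$ onto the convex hull of the $q_{j,a_j}$ increases none of the distances. So we may take $c=(c',c'',0)$, where $c'$ is in the span of the $u_j$ and $c''\in E\times E$ has norm $O^*(1)$. Put $\xi_j=\langle c',u_j\rangle$. If $|c'|=O^*(1)$, the $j$th square root equals
$$R-d_j-\xi_j+\frac{|c'|^2-\xi_j^2+|Y_j-c''|^2+\tilde\rho_j^2}{2R}+O^*(R^{-2}).\tag{12}$$

Take $c''=\bar Y$ and $\xi_j=\bar d-d_j$. Then add to each $\xi_j$ the deviation of its fraction in (12) from the mean of these fractions. The corrections sum to zero and have size $O^*(1/R)$, so they equalize the expressions up to $O^*(R^{-2})$. This proves the upper bound in
$$F(\mathbf a)=R-\bar d+\frac{(t-2)\operatorname{Var}d+\operatorname{Var}Y+\overline{\tilde\rho^2}}{2R}+O^*(R^{-2}).\tag{13}$$

For the lower bound, take a minimizer. Each number $R-d_j-\xi_j$ is at most $F(\mathbf a)$, and their mean is $R-\bar d$. The upper bound thus forces $\xi_j=\bar d-d_j+O^*(1/R)$. In particular $|c|=O^*(1)$, and averaging (12) gives the lower bound in (13).

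In the numerator of (13), the term involving two lists $i<j$ is
$$-\frac2{t^2}\Big((t-2)d_id_j+d_id_j\langle w_i,w_j\rangle+\langle y_{i,a_i},y_{j,a_j}\rangle\Big)=-\frac2{t^2}\langle y_{i,a_i},y_{j,a_j}\rangle.$$
The numerator therefore equals $\Phi(\mathbf a)/t^2+\sum_jb_{j,a_j}$. The $b_{j,a}=O^*(1)$ are explicit rationals that depend on neither $R$ nor $\beta$. Setting $\beta_{j,a}=-b_{j,a}/2$ gives (11). ∎

**Completeness.** Suppose $\Phi(\mathbf a)=0$. On spoke $j$, put levels $0,\dots,a_j-1$ into one cluster. Level $a_j-1$ lies at distance $\rho_{j,a_j}$ from $q_{j,a_j-1}$. Any earlier level lies within distance $2t^2x_{a_j-1}<\rho_{j,a_j}$ of the same point. So this cluster has radius at most $\rho_{j,a_j}$.

We check that all other points lie in the ball of radius $F=F(\mathbf a)$ around the minimizer $c$. This holds for the levels $a_j$ by definition. It holds for the hub because $F\ge R-O^*(1)$ and $|c|=O^*(1)$.

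Let $v$ belong to a level $a>a_j$ of spoke $j$. The component of $v-c$ along $(u_j,0,0,0)$ lies in $[0,F-x_a/2]$. The orthogonal component has length at most $2Bx_a/t+O^*(1)$. Since $B^2x_a\le R$,
$$|v-c|^2\le F^2-\frac{Rx_a}{2}+\frac{8Rx_a}{t^2}+O^*(1)\le F^2.$$
By (11), these $t+1$ clusters cost at most $T$.

**Soundness.** Consider a clustering of cost at most $T<R$. Two clusters that each contain two hub points would together cost more than $R$. So some cluster $P_0$ contains an antipodal pair of the hub, and the other clusters have total radius less than $R/(2Bt)$.

Distinct spokes are more than $R/2$ apart, so each of the other clusters meets at most one spoke. The last level of each spoke is a star of radius $R/(Bt)$, and it must therefore meet $P_0$.

Let $a_j$ be the first level of spoke $j$ that meets $P_0$. Let $s_j$ be the total radius of the other clusters that meet this spoke. If $a_j>0$, these clusters cover level $a_j-1$, so in every case $s_j\ge\rho_{j,a_j}$.

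Choose a point of $P_0$ in each level $a_j$, and project its offset from the center of $P_0$ onto $(u_j,0,0,0)$. Averaging over $j$ and using $\sum_ju_j=0$ gives $\operatorname{rad}(P_0)\ge R-\sum_jx_{a_j}/t$. Hence
$$\sum_j\big(s_j-x_{a_j}/t\big)\le-t+\frac1{4t^2R}.$$
A summand is at least $-1-O^*(1/R)$ if $a_j\in[m]$, and it is nonnegative otherwise. Thus every $a_j$ lies in $[m]$, and $s_j<x_{a_j}/t<\rho_{j,a_j+1}/\sqrt2$.

It follows that no cluster other than $P_0$ contains two points of level $a_j$. So $P_0$ contains an antipodal pair from each of these levels. The parallelogram law now gives $\operatorname{rad}(P_0)\ge F(\mathbf a)$. The total cost is at least the left side of (11), which forces $\Phi(\mathbf a)=0$. This proves Theorem 2. ∎
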